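# Wasserstein Distributionally Robust Programs with Infinitely Many Convex Constraints: A Radius-Independent Limit Under an Interior Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Consistency theorems for programs with Wasserstein robust constraints usually rest on a Slater condition and do not say what happens when it fails. We determine the limit of such programs for an arbitrary family of constraints. The decision set is compact, the data are stationary and ergodic with a finite $p$th moment, and the integrands satisfy mild continuity and growth conditions. Suppose that the constraints are convex in the decision and that the set $V$ of decisions feasible throughout some Wasserstein neighborhood of the true distribution has an interior point. We prove that, almost surely, the robust feasible sets converge to the closure of $V$ for every sequence of positive radii tending to zero, however fast. In this setting the robust problem is consistent if and only if the closure of $V$ contains a true optimal solution. For i.i.d. data on a bounded sample space, the robust feasible set exceeds its limit by $O(\log N/(N\epsilon_N^p))$, where $N$ is the sample size and $\epsilon_N$ is a deterministic radius. Under a strict dominance condition, we also compute the limit for a portfolio model with stochastic dominance constraints.

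**Keywords** Distributionally robust optimization · Wasserstein distance · Semi-infinite constraints · Asymptotic analysis · Stochastic dominance

**Mathematics Subject Classification** 90C15 · 90C34 · 90C31

## 1 Introduction

Many stochastic programs contain infinitely many expectation constraints, with stochastic dominance constraints [1] as a standard example. When the distribution is known only through data, one may impose the constraints for every distribution in a Wasserstein ball around the empirical distribution [2, 3]. It is then natural to ask what the robust problem converges to as the sample grows and the ball shrinks.

Mohajerin Esfahani and Kuhn [2] proved consistency when only the objective is robust. Mei, Chen, Ji, Xu and Liu [4] added countably many robust constraints. Their main result [4, Theorem 6] asserts that optimal values and solution sets converge almost surely to those of the true problem. It assumes light-tailed i.i.d. data, Lipschitz-type integrands, radii large enough to cover the true distribution, and a Slater-type condition.

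Cherukuri and Hota [5] obtained consistency for risk and chance constraints, and remarked that vanishing radii suffice for the convergence of their constraint function. More recently, Wang et al. [6] and Wang [7] treated general shrinking ambiguity sets. In [6], uniform convergence of the constraint functions and a Slater condition yield convergence of the feasible regions. For dominance constraints, Peng and Delage [8] gave finite sample and consistency results, and Mei, Liu and Chen [9] studied approximations at a fixed radius. Another line of work, including [10, 11], derives dimension-free generalization bounds under complexity conditions on the function class.

These works give sufficient conditions for consistency or generalization. To our knowledge, they neither identify the limit when consistency fails nor decide whether another choice of radii could restore it. Both questions matter, since the Slater condition of [4] never holds for the dominance constraints used there as an application.

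Let $V$ be the set of decisions that are feasible for all distributions in some Wasserstein neighborhood of the true one. We assume a compact decision set, ergodic data with a finite $p$th moment, and mild continuity and growth conditions that need not be uniform over the constraints. We go beyond the works above in three respects.

Firstly, we find the exact limit when the constraints are convex and $V$ has an interior point. Almost surely, the robust feasible sets converge to $\operatorname{cl}V$ for all positive vanishing radii simultaneously (Theorem 3). This gives a necessary and sufficient condition for consistency (Theorem 5). When it fails, no positive vanishing radii, even data-dependent ones, remove the bias.

Secondly, without convexity or an interior point, we show that a fixed decision outside $V$ is almost surely infeasible infinitely often, whatever positive radii are used (Theorem 2).

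Thirdly, in the convex setting with an interior point, and for i.i.d. data on a bounded sample space, we bound how far the robust feasible set extends beyond $\operatorname{cl}V$ (Theorem 4). The bound involves no Lipschitz constant and no complexity measure of the constraint family. It is optimal up to a logarithm when $N^{-1}\ll\epsilon_N^p\ll N^{-1/2}$.

Theorem 5 also has a nonconvex part. It contains [4, Theorem 6] once the Lipschitz moduli of the constraints there are assumed bounded. Example 1 shows that [4, Theorem 6] is false without some such correction.

The main new tools are Lemmas 2 and 4. The first uses the theorem of Komlós [12] to replace a sequence of violated constraints by one integrable function. The second uses convexity to control the negative part of that function. Theorem 1 follows standard epi-convergence arguments [13, 14], and Lemma 3 is a version of the recurrence theorems of Kesten [15] and Atkinson [16].

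Throughout, $1\leqslant p<\infty$, the set $\Xi\subset\mathbb R^m$ is closed, and $w(\xi):=1+\|\xi\|^p$. We write $\mathcal P_p(\Xi)$ for the distributions on $\Xi$ under which $w$ is integrable, and $t_\pm:=\max\{\pm t,0\}$. The decision space $\mathbb R^n$ has the Euclidean norm. We put $D(A,B):=\sup_{x\in A}\operatorname{dist}(x,B)$ and $H(A,B):=\max\{D(A,B),D(B,A)\}$. The outer limit $\operatorname{Ls}A_N$ consists of all limits of sequences $x_k\in A_{N_k}$ with $N_k\to\infty$. An infeasible problem has value $+\infty$.

## 2 Distributionally Robust Optimization Under Wasserstein Distance and Its Limit Problem

Let $Z_0\subset\mathbb R^n$ be compact, let $\Gamma$ be an arbitrary index set, and let $P\in\mathcal P_p(\Xi)$. The support of $P$ may be smaller than $\Xi$. The true problem is

$$
\text{(SP)}\qquad \min_{z\in Z_0}\ f(z):=\mathrm E_P[f(z,\xi)]\quad\text{s.t.}\quad \mathrm E_P[h(\eta,z,\xi)]\leqslant0,\quad\forall\eta\in\Gamma .
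$$

Its feasible set $F$ is assumed nonempty. Its optimal value and solution set are $J^*$ and $S^*$.

**Definition 1** For $Q_1,Q_2\in\mathcal P_p(\Xi)$, the *Wasserstein distance* is

$$
W_p(Q_1,Q_2):=\Big(\min_\Pi\int_{\Xi^2}\|x-y\|^p\,\Pi(dx,dy)\Big)^{1/p},
$$

where $\Pi$ ranges over the couplings of $Q_1$ and $Q_2$. The closed ball in $\mathcal P_p(\Xi)$ with center $Q$ and radius $r$ is denoted by $\mathcal B(Q,r)$.

The minimum is attained. Convergence in $W_p$ is equivalent to weak convergence together with convergence of $p$th moments. It implies convergence of the integrals of all continuous functions bounded in absolute value by a multiple of $w$ [17, Theorems 4.1 and 6.9].

Given samples $\widetilde\xi_1,\widetilde\xi_2,\dots$ and radii $\epsilon_N\geqslant0$, let $\widetilde P_N:=\frac1N\sum_{i=1}^N\delta_{\widetilde\xi_i}$ and $\widetilde{\mathcal Q}_N:=\mathcal B(\widetilde P_N,\epsilon_N)$. The robust problem of [4] is

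$$
\text{(RP)}\qquad \min_{z\in Z_0}\ \widetilde f_N(z):=\sup_{Q\in\widetilde{\mathcal Q}_N}\mathrm E_Q[f(z,\xi)]\quad\text{s.t.}\quad \sup_{Q\in\widetilde{\mathcal Q}_N}\mathrm E_Q[h(\eta,z,\xi)]\leqslant0,\quad\forall\eta\in\Gamma .
$$

Its feasible set, optimal value and solution set are $\widetilde F_N$, $\widetilde J_N^*$ and $\widetilde S_N^*$.

**Definition 2** For $Q_0\in\mathcal P_p(\Xi)$ and $r\geqslant0$, let

$$
F(Q_0,r):=\{z\in Z_0:\ \mathrm E_Q[h(\eta,z,\xi)]\leqslant0\ \ \forall\eta\in\Gamma,\ \forall Q\in\mathcal B(Q_0,r)\}.
$$

Put $V(Q_0):=\bigcup_{r>0}F(Q_0,r)$, $V:=V(P)$ and $F^+:=\operatorname{cl}V$.

The candidate limit of (RP) is

$$
(\mathrm{SP}^+)\qquad\min_{z\in F^+}f(z),
$$

with optimal value $J^+$ and solution set $S^+$.

Write $\widetilde d_N:=W_p(\widetilde P_N,P)$. The definitions and the triangle inequality give

$$
F(P,\epsilon_N+\widetilde d_N)\subset\widetilde F_N,\qquad
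\widetilde F_N\subset V(\widetilde P_N)\ \text{ if }\epsilon_N>0,\qquad
\widetilde F_N\subset V\ \text{ if }\epsilon_N>\widetilde d_N. \tag{1}
$$

A ball of positive radius allows a little mass to be moved anywhere in $\Xi$. The following lemma records the effect of this on a constraint.

**Lemma 1** *For $Q_0\in\mathcal P_p(\Xi)$ and $r>0$, there is a constant $K=K(Q_0,r)\geqslant1$ with the following property. Let $\varphi$ be Borel with $|\varphi|/w$ bounded, and suppose that $\mathrm E_Q[\varphi]\leqslant0$ for all $Q\in\mathcal B(Q_0,r)$. Then, for every $Q\in\mathcal B(Q_0,r/2)$,*

$$
\sup_{\Xi}\frac{\varphi}{w}\leqslant K\,|\mathrm E_Q[\varphi]|,\qquad \mathrm E_Q|\varphi|\leqslant K\,|\mathrm E_Q[\varphi]|. \tag{2}
$$

*If $\Xi$ has finite diameter $\Delta$ and $r\leqslant2\Delta$, one can take $K=3(2\Delta/r)^p$.*

**Proof** Let $M:=\sup\{\mathrm E_Q[w]:Q\in\mathcal B(Q_0,r/2)\}<\infty$ and $K_0:=\max\{1,2^{p-1}M(2/r)^p\}$. Fix $Q\in\mathcal B(Q_0,r/2)$ and $y\in\Xi$. Put $t:=1/(K_0w(y))$ and $Q':=(1-t)Q+t\delta_y$. Then

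$$
W_p^p(Q',Q)\leqslant t\,\mathrm E_Q\|\xi-y\|^p\leqslant t\,2^{p-1}Mw(y)\leqslant(r/2)^p .
$$

Hence $(1-t)\mathrm E_Q[\varphi]+t\varphi(y)\leqslant0$, which gives $\varphi(y)\leqslant K_0w(y)|\mathrm E_Q[\varphi]|$. Since $|\varphi|=2\varphi_+-\varphi$, both inequalities hold with $K=2K_0M+1$. In the bounded case, use $t=(r/(2\Delta))^p$ in the same argument. ∎

## 3 Asymptotic Convergence Property

We first treat general constraints, then convex ones, and finally combine the results in Theorem 5. The basic assumptions are as follows.

**Assumption 1** The sequence $(\widetilde\xi_i)$ is stationary and ergodic, with marginal distribution $P\in\mathcal P_p(\Xi)$.

**Assumption 2** The function $f$ is continuous on $Z_0\times\Xi$, and $|f(z,\xi)|\leqslant Cw(\xi)$ for some $C$. For each $\eta\in\Gamma$, the function $h(\eta,\cdot,\cdot)$ is Borel, is lower semicontinuous in $z$, and satisfies $|h(\eta,z,\xi)|\leqslant C_\eta w(\xi)$ on $Z_0\times\Xi$ for some $C_\eta$.

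The constants $C_\eta$ need not be bounded, and $h$ need not be continuous in $\xi$. By Fatou's lemma, each $F(Q_0,r)$ is compact. In particular, $F^+\subset F$. The function $\widetilde f_N$ is finite and lower semicontinuous, so (RP) has a solution whenever it is feasible.

Birkhoff's ergodic theorem, applied to $w$ and to a countable convergence-determining family, shows that $\widetilde d_N\to0$ almost surely. When we say that a statement holds "almost surely, for every sequence of radii", the null set does not depend on the radii. They may therefore be chosen from the data in any way.

**Theorem 1** (*Inner and outer bounds*) *Under Assumptions 1 and 2, almost surely, for every sequence $\epsilon_N\to0$:*

*(i) $\widetilde f_N\to f$ uniformly on $Z_0$;*

*(ii) for each $r>0$, $F(P,r)\subset\widetilde F_N$ for all large $N$;*

*(iii) $\operatorname{Ls}\widetilde F_N\subset F$.*

**Proof** If $z_k\to z$ and $Q_k\to Q$ in $W_p$, then $\delta_{z_k}\otimes Q_k\to\delta_z\otimes Q$ in $W_p$. Thus $(z,Q)\mapsto\mathrm E_Q[f(z,\xi)]$ is continuous. Since $Z_0$ is compact and $\widetilde{\mathcal Q}_N\subset\mathcal B(P,\epsilon_N+\widetilde d_N)$, part (i) follows. Part (ii) follows from (1).

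For (iii), let $z\in Z_0\setminus F$ and choose $\eta$ with $\mathrm E_P[h(\eta,z,\xi)]>0$. The functions

$$
g_k(\xi):=\inf\{h(\eta,z',\xi):z'\in Z_0,\ \|z'-z\|<1/k\}
$$

are universally measurable by the projection theorem. They are dominated by $C_\eta w$ and increase to $h(\eta,z,\cdot)$. Hence $\mathrm E_P[g_k]>0$ for some $k$.

Almost surely, $\mathrm E_{\widetilde P_N}[g_k]>0$ for all large $N$. For such $N$, the set $\widetilde F_N$ misses the open $1/k$-neighborhood of $z$, whatever the radius. Countably many of these neighborhoods cover $Z_0\setminus F$. ∎

Theorem 1 leaves the decisions in $F\setminus V$ undecided. Each of them violates a sequence of constraints under distributions approaching $P$, but possibly no single constraint is violated arbitrarily near $P$. We measure such violations as follows.

**Definition 3** Let $\gamma\geqslant0$. A point $z\in Z_0$ is *$\gamma$-violated* if there are $\eta_j\in\Gamma$ and $Q_j\in\mathcal P_p(\Xi)$ with $W_p(Q_j,P)\to0$ such that $\varphi_j:=h(\eta_j,z,\cdot)$ satisfies

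$$
\mathrm E_{Q_j}[\varphi_j]>0,\qquad \mathrm E_{Q_j}[\varphi_j]\geqslant\gamma\,\mathrm E_{Q_j}[(\varphi_j)_-]\qquad\text{for all }j. \tag{3}
$$

Thus $z$ is $0$-violated exactly when $z\notin V$.

We use the theorem of Komlós [12]: every sequence bounded in $\mathcal L^1(P)$ has a subsequence whose arithmetic means converge $P$-almost everywhere to an integrable function.

**Lemma 2** (*Separation*) *Suppose that Assumption 2 holds and that $z$ is $\gamma$-violated. Then there are a Borel function $g\in\mathcal L^1(P)$ and a Borel set $\Xi_0$ with $P(\Xi_0)=1$ such that:*

*(i) $\mathrm E_P[g]\geqslant\gamma\,\mathrm E_P[g_-]$;*

*(ii) for all $N$ and all $x_1,\dots,x_N\in\Xi_0$,*

$$
z\in V\Big(\frac1N\sum_{i=1}^N\delta_{x_i}\Big)\quad\Longrightarrow\quad\sum_{i=1}^Ng(x_i)<0 .
$$

**Proof** Take $\varphi_j$ and $Q_j$ from Definition 3. The number $\sup_\Xi\varphi_j/w$ is positive and finite. Positive scaling changes neither a constraint nor (3), so we may assume that

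$$
\sup_\Xi\varphi_j/w=1. \tag{4}
$$

Write an optimal coupling of $P$ and $Q_j$ as $P(dx)\pi_j(x,dy)$, and put $c_j(x):=\int\|x-y\|^p\pi_j(x,dy)$. Since $\mathrm E_P[c_j]\to0$, we may pass to a subsequence for which $c:=\sum_jc_j$ is $P$-integrable. On $\{c<\infty\}$ we then have $c_j\to0$ and $\pi_j(x,\cdot)\in\mathcal P_p(\Xi)$. Define

$$
g_j(x):=\int\varphi_j(y)\,\pi_j(x,dy)
$$

on that set, and $g_j:=0$ elsewhere. By (4),

$$
g_j\leqslant\bar g:=2^{p-1}(w+c)\in\mathcal L^1(P).
$$

Also $\mathrm E_P[g_j]=\mathrm E_{Q_j}[\varphi_j]>0$, so $\mathrm E_P|g_j|\leqslant2\mathrm E_P[\bar g]$. By the theorem of Komlós, after passing to a further subsequence, the means $G_k:=\frac1k\sum_{j\leqslant k}g_j$ converge almost everywhere to a real-valued Borel function $g\in\mathcal L^1(P)$. Let $\Xi_0$ be the set on which $c<\infty$ and $G_k\to g$.

(i) The function $\psi(t):=t-\gamma t_-$ is concave. Two applications of Jensen's inequality, followed by (3), give

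$$
\mathrm E_P[\psi(G_k)]\geqslant\frac1k\sum_{j\leqslant k}\mathrm E_P[\psi(g_j)]\geqslant\frac1k\sum_{j\leqslant k}\mathrm E_{Q_j}[\psi(\varphi_j)]\geqslant0 .
$$

Since $\psi(G_k)\leqslant\bar g$, the reverse Fatou lemma yields $\mathrm E_P[\psi(g)]\geqslant0$.

(ii) Let $\widehat P:=\frac1N\sum_i\delta_{x_i}$, and suppose that $z\in F(\widehat P,r)$ with $r>0$. The distributions $\widehat Q_j:=\frac1N\sum_i\pi_j(x_i,\cdot)$ satisfy

$$
W_p^p(\widehat Q_j,\widehat P)\leqslant\frac1N\sum_{i=1}^Nc_j(x_i)\to0\qquad(j\to\infty).
$$

For large $j$ they lie in $\mathcal B(\widehat P,r/2)$. Lemma 1 and (4) then give

$$
\frac1N\sum_{i=1}^Ng_j(x_i)=\mathrm E_{\widehat Q_j}[\varphi_j]\leqslant-\frac1{K(\widehat P,r)} .
$$

The right side is negative and independent of $j$. Taking arithmetic means over $j$ and passing to the limit gives the same bound for $g$. ∎

The function $g$ depends neither on $N$ nor on the radius, so ergodic theory applies to it.

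**Lemma 3** *Under Assumption 1, let $g\in\mathcal L^1(P)$ satisfy $\mathrm E_P[g]\geqslant\gamma\,\mathrm E_P[g_-]$ with $\gamma\geqslant0$, and put $T_N:=\sum_{i=1}^Ng(\widetilde\xi_i)$. Almost surely, $T_N\geqslant0$ for infinitely many $N$. If $\gamma>0$, then almost surely $T_N\geqslant0$ for all large $N$.*

**Proof** If $\gamma>0$, then either $g\geqslant0$ almost everywhere or $\mathrm E_P[g]>0$. The second claim therefore follows from the ergodic theorem.

For the first claim, work on the sequence space with the shift $\sigma$. Suppose that, with positive probability, $T_N<0$ for all large $N$. On this event the sequence $T_0=0,T_1,T_2,\dots$ has a last maximizer $k$, and the path shifted by $k$ lies in

$$
A:=\{T_N<0\ \text{for all }N\geqslant1\}.
$$

By stationarity, $\Pr(A)>0$. Let $\nu\geqslant1$ be the first return time to $A$, which is almost surely finite. For some $a>0$, the event $A':=A\cap\{T_\nu\leqslant-a\}$ has positive probability.

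Let $t_1<t_2<\cdots$ be the times $t$ at which $\sigma^t\omega\in A$. The sequence $T_{t_k}$ decreases, and it drops by at least $a$ after each visit to $A'$. Hence

$$
T_{t_k}\leqslant T_{t_1}-a\,\#\{t<t_k:\sigma^t\omega\in A'\}.
$$

Dividing by $t_k$ and using the ergodic theorem gives $\mathrm E_P[g]\leqslant-a\Pr(A')<0$, a contradiction. ∎

**Theorem 2** (*Eventual feasibility*) *Under Assumptions 1 and 2, fix $z\in Z_0$. The following hold almost surely.*

*(i) If $z\in V$, then for every sequence $\epsilon_N\to0$ we have $z\in\widetilde F_N$ for all large $N$.*

*(ii) If $z\notin V$, then $z\notin V(\widetilde P_N)$ for infinitely many $N$. For these $N$, the decision $z$ is infeasible for (RP) at every positive radius.*

*(iii) If $z$ is $\gamma$-violated for some $\gamma>0$, then $z\notin V(\widetilde P_N)$ for all large $N$.*

**Proof** Part (i) is Theorem 1(ii). For (ii) and (iii), take $g$ and $\Xi_0$ from Lemma 2. Almost surely all samples lie in $\Xi_0$, and then $z\in V(\widetilde P_N)$ implies $T_N<0$. Now apply Lemma 3. ∎

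To obtain a limit, we need the stronger alternative (iii). Convexity provides it.

**Assumption 3** The set $Z_0$ is convex, and $h(\eta,\cdot,\xi)$ is convex on $Z_0$ for all $\eta$ and $\xi$.

Under this assumption each $F(Q_0,r)$ is convex, and so is the nested union $V$. The objective need not be convex.

**Lemma 4** *Under Assumptions 2 and 3, let $b,z\in Z_0$, $z_t:=(1-t)b+tz$, $u,v\in(0,1)$ and $r>0$. If $b,z_u\in F(P,r)$ and $z_v\notin V$, then $z$ is $\gamma$-violated with*

$$
\gamma=\frac{u(1-v)}{2K(P,r)} .
$$

**Proof** Convexity of $V$ implies $u<v$. Since $z_v\notin V$, there are $\eta_j\in\Gamma$ and $Q_j\in\mathcal B(P,r/2)$ with $W_p(Q_j,P)\to0$ and $\mathrm E_{Q_j}[h(\eta_j,z_v,\xi)]>0$. Fix $j$, and write $\varphi^t:=h(\eta_j,z_t,\cdot)$ and $\mu(t):=\mathrm E_{Q_j}[\varphi^t]$.

For $a\in\{0,u\}$ we have $\mu(a)\leqslant0$, while convexity of $\mu$ gives

$$
0<(1-a)\mu(v)\leqslant(1-v)\mu(a)+(v-a)\mu(1).
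$$

Therefore $\mu(1)>0$ and $|\mu(a)|\leqslant\mu(1)/(1-v)$.

Pointwise convexity gives $\varphi^u\leqslant(1-u)\varphi^0+u\varphi^1$, so $u(\varphi^1)_-\leqslant|\varphi^0|+|\varphi^u|$. Applying Lemma 1 to $\varphi^0$ and $\varphi^u$, we obtain

$$
u\,\mathrm E_{Q_j}[(\varphi^1)_-]\leqslant K(P,r)\big(|\mu(0)|+|\mu(u)|\big)\leqslant\frac{2K(P,r)}{1-v}\,\mu(1).
$$

This proves (3). ∎

**Assumption 4** The set $V$ has an interior point relative to the affine hull of $Z_0$.

This holds, for instance, if some ball of decisions satisfies all constraints for every $\xi\in\Xi$. It allows constraints that are active at every decision, and it does not imply consistency. Section 4 illustrates both points.

**Theorem 3** (*Convergence of feasible sets*) *Suppose that Assumptions 1–3 hold and $V\neq\emptyset$. Let $\mathcal A$ be the affine hull of $V$. Almost surely, for every sequence of positive radii $\epsilon_N\to0$,*

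$$
H(\widetilde F_N\cap\mathcal A,\ F^+)\to0 .
$$

*In particular, if Assumption 4 also holds, then $H(\widetilde F_N,F^+)\to0$.*

**Proof** The compact set $F^+$ can be approximated by finite subsets of $V$. By Theorem 1(ii), each such subset eventually lies in $\widetilde F_N\cap\mathcal A$. Hence $D(F^+,\widetilde F_N\cap\mathcal A)\to0$.

By compactness, it remains to show that $\operatorname{Ls}(\widetilde F_N\cap\mathcal A)\subset F^+$. This is trivial if $\mathcal A$ is a point. Otherwise, choose finitely many points of $V$ that affinely span $\mathcal A$. They lie in a common $F(P,r)$ with $r>0$. This convex set therefore contains a closed ball $U$ of $\mathcal A$, with center $b$ and positive radius.

Let $\mathcal Z$ be a countable dense subset of $Z_0\cap\mathcal A$. For $z\in\mathcal Z\setminus F^+$, we have $z_u\in U$ for small $u$ and $z_v\notin F^+$ for $v$ near $1$. Lemma 4 and Theorem 2(iii) give one event of probability one on which

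$$
\text{each }z\in\mathcal Z\setminus F^+\text{ lies in }V(\widetilde P_N)\text{ for only finitely many }N. \tag{5}
$$

Work on this event, intersected with that of Theorem 1. Suppose that $x_k\in\widetilde F_{N_k}\cap\mathcal A$ and $x_k\to x\notin F^+$. For small $\tau>0$, the ball $(1-\tau)x+\tau U\subset Z_0\cap\mathcal A$ is disjoint from $F^+$. Choose $z\in\mathcal Z$ in its relative interior. For large $k$ we have $U\subset\widetilde F_{N_k}$, and so

$$
z\in(1-\tau)x_k+\tau U\subset\widetilde F_{N_k}\subset V(\widetilde P_{N_k}).
$$

This contradicts (5). Finally, Assumption 4 implies $Z_0\subset\mathcal A$. ∎

If only $F$ is known to have an interior point, recovery of $F$ still does not depend on the radii.

**Corollary 1** *Suppose that Assumptions 1–3 hold and that $F$ has an interior point relative to the affine hull of $Z_0$. If $F^+=F$, then almost surely $H(\widetilde F_N,F)\to0$ for every sequence $\epsilon_N\to0$. If $F^+\neq F$, then almost surely no sequence of positive radii gives $H(\widetilde F_N,F)\to0$.*

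**Proof** The first claim follows from Theorem 1. For the second, note that $F$ is the closure of its relative interior. So some $z\notin V$ is the center of a ball of the affine hull of $Z_0$, with radius $\rho>0$, contained in $F$. Whenever $z\notin\widetilde F_N$, either $\widetilde F_N$ is empty or a hyperplane in that affine hull separates it from $z$. In both cases $D(F,\widetilde F_N)\geqslant\rho$. By Theorem 2(ii), this happens infinitely often. ∎

The explicit constant in Lemma 4 also leads to a nonasymptotic estimate. Probabilities of nonmeasurable events are understood as outer probabilities.

**Theorem 4** (*Finite sample guarantee*) *Suppose that Assumptions 2 and 3 hold, that the samples are i.i.d. with distribution $P$, and that $\Xi$ and $Z_0$ have diameters $\Delta,R\in(0,\infty)$. Let $F(P,r)$, with $0<r\leqslant2\Delta$, contain a closed ball $U$ of radius $\rho>0$ in the affine hull of $Z_0$. Put*

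$$
\kappa:=\frac{\rho\,r^p}{1152\,R^2(2\Delta^2)^p}.
$$

*For every $N$, every deterministic $\epsilon_N\in(0,\Delta]$ and every $\theta\in(0,R]$,*

$$
\Pr\big\{D(\widetilde F_N,F^+)>\theta\ \text{ and }\ U\subset\widetilde F_N\big\}\leqslant2\Big(\frac{5R^2}{\rho\theta}\Big)^n\exp(-\kappa\theta N\epsilon_N^p). \tag{6}
$$

*The inclusion $U\subset\widetilde F_N$ holds whenever $\epsilon_N+\widetilde d_N\leqslant r$. For each deterministic sequence of positive radii $\epsilon_N\to0$, almost surely,*

$$
D(\widetilde F_N,F^+)=O\Big(\frac{\log N}{N\epsilon_N^p}\Big). \tag{7}
$$

**Proof** Put $q:=(\epsilon_N/\Delta)^p/4$. We first show that a $\gamma$-violated point $z$, with $0<\gamma\leqslant1$, satisfies

$$
\Pr\{z\in\widetilde F_N\}\leqslant2\exp(-\gamma qN/24). \tag{8}
$$

Take $\varphi_j$ and $Q_j$ from Definition 3, and fix $j$. After rescaling, we may assume that $\varphi_j\leqslant2$ and that $\varphi_j(y)=1$ for some $y\in\Xi$. Let $(\xi,\zeta)$ be optimally coupled with marginals $P$ and $Q_j$, and set $X:=\varphi_j(\zeta)$.

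Choose $L\geqslant0$ with $\Pr\{X_->L\}\leqslant q\leqslant\Pr\{X_-\geqslant L\}$. On an enlarged probability space there is an event $B$ of probability $q$ such that

$$
\{X_->L\}\subset B\subset\{X_-\geqslant L\}.
$$

Let $\zeta':=y$ on $B$ and $\zeta':=\zeta$ elsewhere, and put $X':=\varphi_j(\zeta')$. Then

$$
-L\leqslant X'\leqslant2,\qquad \mathrm E[X']\geqslant(1+L)q,\qquad \mathrm E|X'|\leqslant\frac3\gamma\,\mathrm E[X']. \tag{9}
$$

The first bound holds by construction. If $L=0$, the other two follow from $X'\geqslant\mathbf 1_B$. If $L>0$, then $X'\geqslant X+(1+L)\mathbf 1_B$. Together with (3), this gives the second bound and also $\mathrm E[X']\geqslant\gamma\,\mathrm E[X'_-]$, which implies the third.

Take $\lambda:=\gamma/(12(1+L))$. Using (9) and the inequality $e^{-s}\leqslant1-s+s^2$ for $|s|\leqslant1$, we get

$$
\mathrm E[e^{-\lambda X'}]\leqslant1-\lambda\mathrm E[X']+\frac{6(1+L)\lambda^2}{\gamma}\mathrm E[X']=1-\frac\lambda2\mathrm E[X']\leqslant e^{-\gamma q/24}. \tag{10}
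$$

Now take $N$ independent copies $(\widetilde\xi_i,\zeta_i,B_i,\zeta_i',X_i')$. If $z\in\widetilde F_N$, at least one of the following events occurs:

$$
\sum_i\mathbf 1_{B_i}>2qN,\qquad \frac1N\sum_i\|\widetilde\xi_i-\zeta_i\|^p>\frac{\epsilon_N^p}2,\qquad \sum_iX_i'\leqslant0 .
$$

Indeed, if the first two fail, moving each $\widetilde\xi_i$ to $\zeta_i'$ has average cost at most $2q\Delta^p+\epsilon_N^p/2=\epsilon_N^p$. The empirical distribution of the $\zeta_i'$ then lies in $\widetilde{\mathcal Q}_N$, and feasibility forces the third event.

By the binomial Chernoff bound, Markov's inequality and (10), the three probabilities are at most $e^{-qN/3}$, $2W_p^p(P,Q_j)/\epsilon_N^p$ and $e^{-\gamma qN/24}$. Letting $j\to\infty$ proves (8).

Next, put $\tau:=\theta/(2R)$. A volume comparison gives a $\tau\rho$-net $\mathcal G\subset Z_0$ with

$$
|\mathcal G|\leqslant\Big(1+\frac{2R}{\tau\rho}\Big)^n\leqslant\Big(\frac{5R^2}{\rho\theta}\Big)^n .
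$$

On the event in (6), choose $x\in\widetilde F_N$ with $\operatorname{dist}(x,F^+)>\theta$. The ball $(1-\tau)x+\tau U$ lies in $\widetilde F_N$ and contains some $z\in\mathcal G$. Since $\|z-x\|\leqslant\tau R$, we have $\operatorname{dist}(z,F^+)>\theta/2$.

For every $z\in\mathcal G$ with $\operatorname{dist}(z,F^+)>\theta/2$, Lemma 4 applies with $b$ the center of $U$, $u=\rho/R$, $v=1-\tau$ and $K=3(2\Delta/r)^p$. It gives

$$
\gamma=\frac{\rho\theta r^p}{12R^2(2\Delta)^p}\leqslant1 .
$$

Summing (8) over these points proves (6). The assertion about $U$ follows from (1).

For (7), take $\theta_N:=(n+2)\log N/(\kappa N\epsilon_N^p)$. If $\theta_N>R$, then $D(\widetilde F_N,F^+)\leqslant\theta_N$ trivially. For the remaining large $N$ we have $\theta_N\geqslant1/(\kappa N)$, so the right side of (6) is $O(N^{-2})$. The Borel–Cantelli lemma and Theorem 1(ii) complete the proof. ∎

We can now state the main result.

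**Theorem 5** (*Asymptotic convergence property*) *Under Assumptions 1 and 2, the following hold almost surely, for every sequence $\epsilon_N\to0$.*

*(i) We have $J^*\leqslant\liminf_N\widetilde J_N^*\leqslant\limsup_N\widetilde J_N^*\leqslant J^+$. If*

$$
S^*\cap F^+\neq\emptyset, \tag{11}
$$

*then $\widetilde J_N^*\to J^*$ and $D(\widetilde S_N^*,S^*)\to0$.*

*(ii) Suppose that one of the following holds:*

- *(a) Assumptions 3 and 4 hold, and $\epsilon_N>0$ for all large $N$;*
- *(b) $\epsilon_N>\widetilde d_N$ for all large $N$.*

*Then $\widetilde J_N^*\to J^+$ and, if $V\neq\emptyset$, $D(\widetilde S_N^*,S^+)\to0$. In either case, (11) is necessary and sufficient for $\widetilde J_N^*\to J^*$.*

**Proof** For each $z\in V$, Theorem 1 gives $\widetilde J_N^*\leqslant\widetilde f_N(z)$ for large $N$, and $\widetilde f_N(z)\to f(z)$. Since $f$ is continuous, $\limsup_N\widetilde J_N^*\leqslant J^+$.

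Let $G\subset Z_0$ be a compact set containing $\operatorname{Ls}\widetilde F_N$. If $z_k\in\widetilde S_{N_k}^*$ and $z_k\to z$, then $z\in G$, and uniform convergence gives $\widetilde J_{N_k}^*\to f(z)$. Compactness of $Z_0$ therefore implies $\liminf_N\widetilde J_N^*\geqslant\inf_Gf$. If moreover $\inf_Gf=J^+<\infty$, then every such limit $z$ minimizes $f$ on $G$, so

$$
D(\widetilde S_N^*,\operatorname{argmin}_Gf)\to0 .
$$

For (i), take $G=F$, using Theorem 1(iii). Since $F^+$ is a compact subset of $F$, condition (11) is equivalent to $J^+=J^*$.

For (ii), take $G=F^+$. This is justified by Theorem 3 in case (a) and by (1) in case (b). ∎

**Remark 1** For real-valued $h$, the hypotheses of [4, Theorem 6] imply Assumptions 1 and 2. They include the bound

$$
|h(\eta,z,\xi_1)-h(\eta,z,\xi_2)|\leqslant\mathcal L(\eta)\|\xi_1-\xi_2\|^p .
$$

They also require some point of $S^*$ to be a limit of points $z\in Z_0$ with $\sup_\eta\mathrm E_P[h(\eta,z,\xi)]<0$. If $\sup_\eta\mathcal L(\eta)<\infty$, these points lie in $V$, because replacing $P$ by $Q$ changes each expectation by at most $\mathcal L(\eta)W_p^p(P,Q)$.

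Thus (11) holds, and part (i) gives the conclusion of [4, Theorem 6]. It needs no light tails, independence, lower bound on the radii, Lipschitz continuity in $z$, or countability or compactness of $\Gamma$. If $\mathcal L$ is unbounded, part (ii)(b) gives the correct limit, since the radii of [4] satisfy (b) almost surely by [4, Lemma 2] and the Borel–Cantelli lemma.

## 4 Examples

### 4.1 Portfolio Optimization Models

Let $Z_0$ be the unit simplex in $\mathbb R^n$, let $\Xi\subset\mathbb R^n$ be compact, and let the benchmark $Y$ be Lipschitz on $\Xi$. The second-order dominance model [1] has

$$
f(z,\xi)=-z^{\mathrm T}\xi,\qquad h(\eta,z,\xi)=(\eta-z^{\mathrm T}\xi)_+-(\eta-Y(\xi))_+,\qquad\eta\in\Gamma=\mathbb R .
$$

Assumptions 2 and 3 hold. Put

$$
y_*:=\min_{\xi\in\operatorname{supp}P}Y(\xi),\qquad Y_*(\xi):=\min\{Y(\xi),y_*\}.
$$

Every portfolio satisfies $\mathrm E_P[h(y_*,z,\xi)]\geqslant0$, so there is no Slater point. We use the following strict dominance condition instead.

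**Assumption 5** There is $\widehat z\in Z_0$ such that $\widehat z^{\mathrm T}\xi>Y_*(\xi)$ for all $\xi\in\Xi$, and $\mathrm E_P[h(\eta,\widehat z,\xi)]<0$ for all $\eta>y_*$.

**Corollary 2** *Under Assumptions 1 and 5, Assumption 4 holds and*

$$
F^+=\{z\in F:\ z^{\mathrm T}\xi\geqslant Y_*(\xi)\ \ \forall\xi\in\Xi\}. \tag{12}
$$

*Hence, almost surely and for all positive vanishing radii, the robust model converges in the sense of Theorems 3 and 5 to the problem with feasible set (12). If $\Xi=\operatorname{supp}P$, then $F^+=F$ and the model is consistent.*

**Proof** If $z\in V$, then $\mathrm E_P[h(y_*,z,\xi)]=0$. Lemma 1 gives $h(y_*,z,\cdot)\leqslant0$ on $\Xi$, which is equivalent to $z^{\mathrm T}\xi\geqslant Y_*(\xi)$. The right side of (12) is closed, so it contains $F^+$.

Call a portfolio *strict* if it has the two properties in Assumption 5. Let $z$ be strict. By compactness, there is $s>0$ such that $z'^{\mathrm T}\xi\geqslant Y_*(\xi)+s$ on $\Xi$ for all $z'$ near $z$.

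For $\eta\leqslant y_*+s$ and each $\xi$, either $z'^{\mathrm T}\xi\geqslant Y(\xi)$ or $z'^{\mathrm T}\xi\geqslant\eta$. In both cases $h(\eta,z',\xi)\leqslant0$.

On $[y_*+s,\infty)$, the function $\eta\mapsto\mathrm E_P[h(\eta,z,\xi)]$ is continuous, negative and eventually constant. It is therefore bounded away from zero. Since $h$ is Lipschitz in $(z,\xi)$ uniformly in $\eta$, these constraints remain satisfied for all $(z',Q)$ near $(z,P)$.

Thus a neighborhood of $z$ in $Z_0$ lies in $V$, which proves Assumption 4. If $z$ belongs to the right side of (12), then $(1-t)z+t\widehat z$ is strict for $0<t\leqslant1$. Hence $z\in F^+$.

Finally, let $\Xi=\operatorname{supp}P$ and $z\in F$. Then $\mathrm E_P[(y_*-z^{\mathrm T}\xi)_+]=0$, so $z^{\mathrm T}\xi\geqslant y_*$ on $\Xi$. ∎

For finite $\Xi=\operatorname{supp}P$, this is the model tested in [4, Sect. 4], since the realizations of $Y$ suffice as thresholds [1, Proposition 3.2]. Under Assumption 5, the corollary justifies the radii $5/N$ used there.

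If $\Xi$ is larger than the support, the bias can persist. Take $Y\equiv0$, $\Xi=\{1\}\times[-1,3]$, and $P$ uniform on $\{1\}\times[1,3]$. Assumption 5 holds with $\widehat z=(1,0)$. Here $F=Z_0$ and $J^*=-2$, whereas $F^+=\{z\in Z_0:z_2\leqslant1/2\}$ and $J^+=-3/2$.

### 4.2 Counterexamples and Sharpness

The samples in the following examples are i.i.d.

**Example 1** (*A Slater condition is not sufficient*) Let $p=1$, let $P$ be uniform on $\Xi=[0,1]$, and take $Z_0=[-1,1]$ and $f(z,\xi)=-z$. Let $b_k$ be the tent function of height $k$ supported on $[4^{-k},2\cdot4^{-k}]$. On $\Gamma=\{0\}\cup\{1/k:k\geqslant1\}$, define

$$
h(0,z,\xi)=-1,\qquad h(1/k,z,\xi)=zb_k(\xi)-1 .
$$

Each constraint is Lipschitz in $\xi$. The function $h$ is continuous in $\eta$, because $b_k(\xi)=0$ for each fixed $\xi$ and all large $k$. Since $\mathrm E_P[b_k]=k4^{-k}/2\leqslant1/8$, every decision is a Slater point and $J^*=-1$. All hypotheses of [4, Theorem 6] on the problem data are satisfied.

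Now let $z>0$ and $\epsilon_N>0$. Moving mass $t=\min\{\epsilon_N,1\}$ to the peak of $b_k$ gives an expectation of at least $tzk-1$, which is positive for large $k$. Hence $\widetilde F_N=F^+=[-1,0]$ and $\widetilde J_N^*=0\neq J^*$ for every $N$. The gap in [4] is in its equation (12), where the index $\eta^*$ is treated as independent of $N$.

With $\epsilon_N=0$, on the other hand, $\mathrm E_{\widetilde P_N}[\sum_kb_k]\to2/9$ almost surely, so $\widetilde J_N^*=-1$ for all large $N$. The radii in Theorem 5(ii)(a) must therefore be positive.

**Example 2** (*Neither Assumption 3 nor Assumption 4 can be dropped*) Let $p=1$, let $P$ be uniform on $\Xi=\{-1,1\}$, and take $\epsilon_N=1/N$, $f(z,\xi)=-z$ and the single constraint function $h(z,\xi)=z_+\xi$. A decision $z>0$ is feasible exactly when $\sum_{i\leqslant N}\widetilde\xi_i\leqslant-1$. Almost surely, this event and its complement both occur infinitely often.

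For $Z_0=[-1,1]$, the set $V=[-1,0]$ has an interior point, but $h$ is not convex. For $Z_0=[0,1]$, the function $h$ is linear, but $V=\{0\}$. In both cases $\widetilde J_N^*$ takes each of the values $-1$ and $0$ infinitely often.

**Example 3** (*Sharpness of the finite sample bound*) Choose radii such that $k_N:=N\epsilon_N^p$ satisfies $k_N\to\infty$ and $k_N^2/N\to0$. For each large $N$, consider the instance

$$
\Xi=\{0,1\},\qquad P\{1\}=a_N:=16k_N^2/N,\qquad Z_0=[-1,2],\qquad h(z,\xi)=z\xi-a_N .
$$

Here $F^+=[-1,1]$, and $U=[-1,0]$ is feasible for every distribution. The constants in Theorem 4 can thus be chosen independently of $N$.

By the central limit theorem, the event $\sum_i\widetilde\xi_i\leqslant16k_N^2-2k_N$ has probability greater than $0.3$ for large $N$. On this event every $Q\in\widetilde{\mathcal Q}_N$ has $Q\{1\}\leqslant(16k_N^2-k_N)/N$, so $z=1+1/(16k_N)$ is feasible. Consequently,

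$$
\Pr\Big\{D(\widetilde F_N,F^+)\geqslant\frac1{16N\epsilon_N^p}\Big\}>0.3 .
$$

In this range of radii, and uniformly over instances with the same constants, the accuracy given by (6) can be improved by at most a logarithmic factor.

## 5 Conclusion

Under Assumptions 1–4, a Wasserstein robust program with an arbitrary family of convex constraints has the same almost sure limit for all positive vanishing radii. The limiting feasible set is $\operatorname{cl}V$, and consistency holds exactly when this set contains a true optimal solution. For nonconvex constraints satisfying Assumptions 1 and 2, the same condition is sufficient for all vanishing radii. It is also necessary when the balls eventually contain the true distribution strictly inside.

Two questions remain open here. Theorem 4 controls only how far the robust feasible set extends beyond its limit, and a rate in the other direction would need information on how fast $F(P,r)$ approaches $\operatorname{cl}V$. Also, when $V$ has no interior point, Example 2 shows that a limit need not exist for small radii, and we have not characterized the radii for which it does.
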